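# First Order $\mathcal W_2$ Error Bounds with Sqrt(d) Dimension Dependence for Langevin Monte Carlo beyond Smoothness, Reversibility and Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin Monte Carlo (LMC) and its preconditioned and irreversible variants are Euler–Maruyama discretizations of ergodic diffusions. For standard LMC, Yang & Wang (2025) proved a uniform-in-time error bound $O(\sqrt d\,h)$ in $\mathcal W_2$-distance. They assumed a Lipschitz gradient, a log-Sobolev inequality (LSI), dissipativity and a growth condition on third derivatives, and their constant is exponential in the LSI constant.

We show that the first two assumptions suffice, and that neither a gradient drift nor additive noise is needed. For every uniformly elliptic SDE with Lipschitz coefficients whose invariant law satisfies an LSI, the error is $O(\sqrt d\,h\log^2(1/h))$, so the mixing time is $\tilde O(\sqrt d\,\epsilon^{-1})$. Mean-square analysis gives only order $1/2$ for this class. The logarithm disappears under a condition on the diffusion matrix alone, which holds automatically for LMC. The bound is polynomial in the LSI constant, and a linear example attains its logarithm-free form up to a numerical factor.

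## 1. Introduction

Many tasks in statistics, machine learning and scientific computing require samples from a distribution $\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ on $\mathbb R^d$ with $d$ large. A standard approach is to choose a stochastic differential equation (SDE)
$$\mathrm dX_t=b(X_t)\,\mathrm dt+\sqrt2\,\sigma(X_t)\,\mathrm dW_t,\qquad \sigma=a^{1/2},\tag{1}$$
with invariant law $\pi$, and to run its Euler–Maruyama scheme
$$\bar Y_{n+1}=\bar Y_n+h\,b(\bar Y_n)+\sqrt{2h}\,\sigma(\bar Y_n)\zeta_{n+1}.\tag{2}$$
Here $a(x)$ is a positive definite matrix and the $\zeta_n$ are independent standard Gaussian vectors.

The choice $b=-\nabla U$, $a=I$ is Langevin Monte Carlo (LMC). Position-dependent preconditioning and irreversible perturbations lead to
$$b=-(a+Q)\nabla U+\operatorname{div}(a+Q),\qquad Q^T=-Q;\tag{3}$$
see (Ma et al., 2015). We call (2) generalized LMC (gLMC). We do not require the form (3), so $\pi$ may also be a steady state with unknown density.

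**Related literature.** For strongly convex $U$ with Lipschitz gradient, Li et al. (2022a) bounded the $\mathcal W_2$ error of LMC by $O(\sqrt d\,h)$, provided that $\nabla\Delta U$ grows at most linearly. Pedrotti & Whalley (2026) removed this proviso, by a coupling argument that uses strong convexity.

Under an LSI, Vempala & Wibisono (2019) obtained the mixing time $\tilde O(d\epsilon^{-2})$, and Mou et al. (2022) obtained $\tilde O(d\epsilon^{-1})$ for Lipschitz Hessians. The rate $\tilde O(\sqrt d\,\epsilon^{-1})$ was reached in relative entropy by Altschuler & Chewi (2024, Theorem 5.3), and in $\mathcal W_2$, uniformly in time, by Yang & Wang (2025, Theorem 2.10). Both results assume a growth bound on $\nabla\Delta U$.

Much more elaborate samplers need only $d^{o(1)}$ gradient queries (OpenAI, 2026; Guo et al., 2026). They rely on the form $\pi\propto e^{-U}$ and give no information about the chain (2), which is our subject.

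Less is known for multiplicative noise. The mean-square error of (2) is then in general of exact order $h^{1/2}$ (Kurtz & Protter, 1991). Hence the general framework of Yang & Wang (2025, Theorem 3.4) yields order $1/2$ for (2), as does the analysis of mirror Langevin in (Li et al., 2022b). For Lipschitz coefficients, the classical weak error bounds also stop at $1/2$ (Mikulevičius & Platen, 1991).

Higher rates have required more derivatives. Alfonsi et al. (2015) proved a finite-time Wasserstein bound $O(h\sqrt{\log(1/h)})$ for coefficients with two bounded derivatives. For smooth coefficients, L. Li et al. (2024) proved finite-time entropy bounds, and Pagès & Panloup (2023) proved long-time bounds in $\mathcal W_1$ and total variation. To our knowledge, none of these results for multiplicative noise gives the factor $\sqrt d$. This leads us to ask:

**(Q).** *Are Lipschitz coefficients, ellipticity and an LSI enough for (2) to have first order error with $\sqrt d$ dimension dependence?*

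**Our contributions.** The answer is yes, up to a logarithmic factor that is absent for regular diffusion matrices.

- For gLMC we prove the uniform-in-time bound $O(\sqrt d\,h\log^2(1/h))$ under these three assumptions. It becomes $O(\sqrt d\,h)$ under a second order condition on $a$, with the drift still only Lipschitz (Theorem 2.5). The latter bound and its step size restriction are sharp (Proposition 2.7).
- For LMC, this removes dissipativity and the third order condition from the theorem of Yang & Wang (2025). The error constant becomes linear, instead of exponential, in the LSI constant (Corollary 2.8).
- The main tool is a finite-time $\mathcal W_2$ bound that needs no ergodicity (Theorem 3.7). Its proof converts weak errors into Wasserstein errors with no loss in the dimension.

Section 2 states the results and outlines the proof. Section 3 develops the finite-time framework, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendices.

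## 2. Main Results

**Notation.** For vectors, matrices and higher tensors, $|\cdot|$ is the Euclidean (Frobenius) norm and $\langle\cdot,\cdot\rangle$ its inner product. For random variables, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. We write $(\operatorname{div}a)_i=\sum_j\partial_ja_{ij}$ and $a:\nabla^2f=\sum_{ij}a_{ij}\partial_{ij}f$.

The generator of (1) is $\mathcal L=b\cdot\nabla+a:\nabla^2$ and its semigroup is $P_t$. Both act componentwise on tensor-valued functions. The $n$-step kernel of (2) is $\bar P_n$. The relative entropy of $\mu$ with respect to $\pi$ is $H(\mu)$. All initial laws have finite second moments.

Throughout, $C,c>0$ depend **only on the ellipticity constant $\lambda$** below.

### 2.1. Exponential Ergodicity of the SDE

**Assumption 2.1** (Lipschitz coefficients). For some $L>0$ and all $x,y$,
$$|b(x)-b(y)|\le L|x-y|,\qquad |a(x)-a(y)|\le\sqrt L\,|x-y|.$$

**Assumption 2.2** (Uniform ellipticity). For some $\lambda\in(0,1]$ and all $x$, we have $\lambda I\preceq a(x)\preceq I$.

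Any finite upper bound on $a$ can be normalized to $I$ by rescaling time. For bounded $a$, the condition on $a$ in Assumption 2.1 follows from the usual Frobenius Lipschitz condition on $\sigma$.

**Assumption 2.3** (Log-Sobolev inequality). The SDE (1) has an invariant law $\pi$ such that
$$\pi(\phi^2\log\phi^2)\le\rho\,\pi(|\nabla\phi|^2)\qquad\text{for all }\phi\in C_b^1\text{ with }\pi(\phi^2)=1.$$

We use two standard consequences (Otto & Villani, 2000; Bakry et al., 2014):
$$\operatorname{Var}_\pi(\phi)\le\tfrac\rho2\,\pi(|\nabla\phi|^2),\qquad \mathcal W_2^2(\mu,\pi)\le\rho\,H(\mu).\tag{4}$$

**Proposition 2.4.** *Let Assumptions 2.1–2.3 hold. Then $L\rho\ge2\lambda$ and $\pi(|b|^2)\le L^2\rho d/2$. Moreover, for all laws $\mu,\mu'$ and $0<t\le2/L$,*
$$H(\mu P_t)\le e^{-4\lambda t/\rho}H(\mu),\tag{5}$$
$$H(\mu P_t)\le H(\mu')+Ct^{-1}\mathcal W_2^2(\mu,\mu').\tag{6}$$

These facts are known in substance. Inequality (5) is a form of hypercontractivity (Gross, 1975). Inequality (6) combines the log-Harnack inequality (Röckner & Wang, 2010) with the shifted chain rule (Altschuler & Chewi, 2024). Appendix A proves them at our level of regularity.

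### 2.2. Main Results for Generalized Langevin Monte Carlo

For $a\in C^2$, define
$$K:=\frac1{\sqrt d}\sup_{x,y}\Big(\frac{|\operatorname{div}a(y)|}{\sqrt L}+\frac{|\nabla^2a(y)|+|a(x):\nabla^2a(y)|}{L}\Big).$$
Otherwise set $K=\infty$. We do not assume that $K$ is finite. Put
$$\ell:=1+\min\Big\{K,\ \log^2\frac1{Lh}\Big\},\qquad R_\pi:=\sqrt{Ld}+\pi(|b|^2)^{1/2}.$$
Thus $\ell=1$ for additive noise, and $R_\pi\le CL\sqrt{\rho d}$ by Proposition 2.4.

**Theorem 2.5** (Main result for gLMC). *Let Assumptions 2.1–2.3 hold and let $\ell h\le c/(\rho L^2)$. Then for every initial law $\nu$ and every $n\ge0$,*
$$\mathcal W_2(\nu\bar P_n,\pi)\le C\rho LR_\pi\,\ell h+C\sqrt{\rho L}\;e^{-\lambda nh/(8\rho)}\,\mathcal W_2(\nu,\pi).\tag{7}$$
*In particular, the first term is at most $C\rho^{3/2}L^2\sqrt d\,\ell h$.*

**Proposition 2.6** (Mixing time). *Under Assumptions 2.1–2.3 and for a suitable $h$, gLMC reaches $\mathcal W_2$ accuracy $\epsilon$ in*
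$$\tilde O\big(\rho^2L^2+\rho^2LR_\pi\,\epsilon^{-1}\big)$$
*steps, with logarithmic dependence on $\mathcal W_2(\nu,\pi)$. For fixed $\lambda,L,\rho$ and $\epsilon\le1$, this is $\tilde O(\sqrt d\,\epsilon^{-1})$.*

**Proposition 2.7** (Sharpness). *Let $d$ be even and $L\rho\ge2$. There is a linear drift, satisfying Assumptions 2.1–2.3 with $a=I$, such that for every $h>0$ and every $\nu$,*
$$\lim_{n\to\infty}\mathcal W_2(\nu\bar P_n,\pi)\ge\tfrac1{16}\rho LR_\pi h.$$
*The limit is infinite when $h\ge4/(\rho L^2)$.*

### 2.3. Main Results for Standard Langevin Monte Carlo

**Corollary 2.8.** *Suppose that $\nabla U$ is $L$-Lipschitz and that $\pi\propto e^{-U}$ satisfies an LSI with constant $\rho$. There are numerical constants $C,c$ such that, for $h\le c/(\rho L^2)$ and all $n$, LMC satisfies*
$$\mathcal W_2(\nu\bar P_n,\pi)\le C\rho L^{3/2}\sqrt d\,h+C\sqrt{\rho L}\;e^{-nh/(8\rho)}\,\mathcal W_2(\nu,\pi).$$

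Under the hypotheses of Yang & Wang (2025), their moment estimates give $\sup_n\mathcal W_2(\nu\bar P_n,\pi)=O(\sqrt d)$. This is $O(\rho L^2\sqrt d\,h)$ when $h>c/(\rho L^2)$. So an error constant linear in $\rho$ holds on their whole range of step sizes.

*Table 1.* Mixing times in $\mathcal W_2$ for schemes of the form (2).

| | Noise | Ergodicity | Extra smoothness | Mixing time |
|---|---|---|---|---|
| Li et al. (2022a) | additive | strong convexity | $\nabla\Delta U$ | $\tilde O(\sqrt d\epsilon^{-1})$ |
| Pedrotti & Whalley (2026) | additive | strong convexity | none | $\tilde O(\sqrt d\epsilon^{-1})$ |
| Vempala & Wibisono (2019) | additive | LSI | none | $\tilde O(d\epsilon^{-2})$ |
| Altschuler & Chewi (2024) | additive | LSI | $\nabla\Delta U$ | $\tilde O(\sqrt d\epsilon^{-1})$ |
| Yang & Wang (2025) | additive | LSI, dissipativity | $\nabla\Delta U$ | $\tilde O(\sqrt d\epsilon^{-1})$ |
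| Li et al. (2022b) | multiplicative | contractivity | none | $\tilde O(d\epsilon^{-2})$ |
| **This work** | multiplicative, elliptic | LSI | none | $\tilde O(\sqrt d\epsilon^{-1})$ |

### 2.4. Overview of Proof

**Step 1.** We run the scheme until time $t$ and the SDE from $t$ to $T$, as in classical weak error analysis (Talay & Tubaro, 1990). As $t$ varies, the terminal law traces a curve from the exact law to the numerical one. Its $\mathcal W_2$-speed is a weak error, measured against the $L^2$ norm of the gradient of the test function (Lemma 3.3). Alfonsi et al. (2015) also used calculus on Wasserstein space for Euler schemes, applied to the two curves of time marginals.

**Step 2.** We bound two derivatives of $P_t$ without dimension factors, using one derivative of the coefficients (Lemma 3.1).

**Step 3.** Over one step, the coefficients change by about $\sqrt{dh}$. Conditioning on the state a time $s$ earlier reduces this to $h\sqrt{d/s}$, plus the $\mathcal W_2$ error that we are estimating. Summing over dyadic $s$ gives a Volterra inequality for that error (Lemma 3.4). The dyadic conditioning is in the spirit of stochastic sewing (Lê, 2020; Butkovsky et al., 2021).

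**Step 4.** When $K<\infty$, integration by parts replaces the dyadic sum and removes the logarithms (Lemmas 3.5 and 3.6). The use of the Fisher information of the iterates follows Mou et al. (2022).

**Step 5.** As in (Yang & Wang, 2025), we concatenate time windows. Ours have length about $1/L$, and their errors are accumulated in relative entropy by (6), following Altschuler & Chewi (2024). No exponential in $L\rho$ arises.

## 3. A Weak-Error Framework for Convergence in $\mathcal W_2$-Distance

This section uses only Assumptions 2.1 and 2.2. Its lemmas are proved in Appendix B.

### 3.1. Normalization and Interpolation

Replacing $X_t$ by $\sqrt L X_{t/L}$ turns $(L,h,\rho)$ into $(1,Lh,L\rho)$. It multiplies distances by $\sqrt L$, divides the drift by $\sqrt L$, and preserves $\lambda,K,\ell$. **In this section and Appendices A–D we take $L=1$ and $h\le1/2$. Finite-time statements concern times in $[0,2]$.**

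With $S=\sigma(x)-\sigma(y)$, we have $\sigma(x)S+S\sigma(y)=a(x)-a(y)$. Taking the inner product with $S$ gives $|S|\le|x-y|/(2\sqrt\lambda)$.

Call the coefficients *regular* if $a,b\in C_b^\infty$. To regularize, project the values of $b$ onto a ball of radius $1/\varepsilon$, and then mollify both coefficients at scale $\varepsilon$. This preserves Assumptions 2.1 and 2.2 and does not increase $K$. By Gronwall's inequality and dominated convergence, the corresponding SDE solutions and Euler schemes converge in $L^2$ on bounded time intervals as $\varepsilon\to0$. Lemmas 3.1–3.6 are stated for regular coefficients.

Let $t_k=kh$ and $\underline t=h\lfloor t/h\rfloor$. Fix a starting point $x$ and interpolate (2) by
$$\mathrm dY_t=b(Y_{\underline t})\,\mathrm dt+\sqrt2\,\sigma(Y_{\underline t})\,\mathrm dW_t,\qquad Y_0=x.$$
Write $\mathbb E_s$ for conditional expectation given the Brownian path up to time $s$. Put
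$$R=R(x):=\sqrt d+|b(x)|,\qquad \Lambda:=\log(1/h).$$
The functions $f,g,G,\psi$ below are in $C_b^\infty$, with values in a Euclidean space of any dimension.

### 3.2. Dimension-Free Smoothing Estimates

**Lemma 3.1.** *For $0<t\le2$, pointwise,*
$$|\nabla P_tf|^2+t|\nabla^2P_tf|^2\le C\min\big\{P_t|\nabla f|^2,\ t^{-1}P_t|f|^2\big\}.\tag{8}$$
*For scalar $f$, there are vector fields $F_s\in C_b^\infty$ such that*
$$\nabla^2P_tf=\nabla P_t\nabla f+\int_0^t\nabla P_rF_{t-r}\,\mathrm dr,\qquad |F_s|^2\le Cs^{-1}P_s|\nabla f|^2.\tag{9}$$

**Lemma 3.2.** *For $0<s\le t\le2$ and $r,r'\in[0,t]$,*
$$\|Y_t-x\|\le C\sqrt tR,\qquad \|R(Y_t)\|\le CR,\qquad \|Y_t-Y_{\underline t}\|\le C\sqrt hR,\tag{10}$$
$$\|G(Y_r,Y_{r'})-\mathbb E_{t-s}G(Y_r,Y_{r'})\|\le C\sqrt s\,\|\nabla G(Y_r,Y_{r'})\|,\tag{11}$$
$$\|\mathbb E_{t-s}\nabla g(Y_t)\|\le Cs^{-1/2}\|g(Y_t)\|+C\sqrt s\,\|\nabla g(Y_t)\|.\tag{12}$$

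### 3.3. From Weak Errors to $\mathcal W_2$ Errors

For $t$ not on the grid, define
$$B_t(\psi,g):=\mathbb E\big\langle\psi(Y_t)-\psi(Y_{\underline t}),\,g(Y_t)\big\rangle,\qquad \|g\|_t:=\|g(Y_t)\|.$$

**Lemma 3.3.** *Let $m>0$ be integrable on $(0,T)$. Suppose that for all scalar $\varphi\in C_c^\infty$ and all non-grid $t\in(0,T)$,*
$$|B_t(b,\nabla P_{T-t}\varphi)|+|B_t(a,\nabla^2P_{T-t}\varphi)|\le m(t)\big(\mathbb E\,P_{T-t}|\nabla\varphi|^2(Y_t)\big)^{1/2}.$$
*Then $\mathcal W_2(\operatorname{Law}(Y_T),\delta_xP_T)\le\int_0^Tm(t)\,\mathrm dt$.*

### 3.4. Estimates for the Increments of the Coefficients

Define the normalized error
$$e(T):=\sup_{x}\sup_{t\le T}\frac{\mathcal W_2(\operatorname{Law}(Y_t\mid Y_0=x),\delta_xP_t)}{R(x)}.$$
It is nondecreasing. It is bounded, by (10) and the corresponding estimate for $X$.

**Lemma 3.4.** *If $\psi$ is $1$-Lipschitz and $0<s\le t$, then*
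$$|B_t(\psi,g)|\le CR\Big[\Big(\frac h{\sqrt{s\vee h}}+e(t)\Big)\|g\|_t+\mathbf 1_{s\ge h}\big(h\Lambda+e(t)\sqrt s\big)\|\nabla g\|_t\Big].\tag{13}$$

For the next two lemmas, assume $K<\infty$ and set $M:=(1+K)R$. For $k\ge1$, let $p_k$ be the density of $Y_{t_k}$ and let $I_k=\int|\nabla p_k|^2/p_k$.

**Lemma 3.5.** *We have $\sum_{1\le k\le2/h}h\sqrt{I_k}\le CM$.*

**Lemma 3.6.** *For $t\in(t_k,t_{k+1})$ with $k\ge1$,*
$$|B_t(b,g)|\le Ch\big[(M+\sqrt{I_k})\|g\|_t+\sqrt d\,\|\nabla g\|_t\big].\tag{14}$$
*For every non-grid $t$ and $0<s\le t$,*
$$|B_t(a,g)|\le ChM\big[s^{-1/2}\|g\|_t+\sqrt s\,\|\nabla g\|_t\big].\tag{15}$$

### 3.5. The Finite-Time Convergence Theorem

**Theorem 3.7.** *Let Assumptions 2.1 and 2.2 hold with $L=1$, and let $h\le1/2$. For all $x$ and $nh\le2$,*
$$\mathcal W_2(\delta_x\bar P_n,\delta_xP_{nh})\le C\ell h\big(\sqrt d+|b(x)|\big).$$

The coefficients need not be regular here. The proof is in Appendix C.

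## 4. Examples

We give two examples with multiplicative noise in which $\lambda,L,\rho$ do not depend on $d$. In both, $a(x)=\operatorname{diag}(\theta(x_1),\dots,\theta(x_d))$, where $\theta:\mathbb R\to[\lambda,1]$ equals $1$ outside a compact set.

a). *Preconditioned Gaussian mixture.* Let $\pi=\frac12N(v,I)+\frac12N(-v,I)$ with $|v|$ fixed, so that $\nabla U(x)=x-v\tanh\langle x,v\rangle$. By rotation and tensorization, $\rho$ depends only on $|v|$. Take $\theta\in C^2$ and the drift (3) with $Q=0$. Then
$$\nabla b=-a\nabla^2U+\operatorname{diag}\big(\theta''(x_i)-\theta'(x_i)\partial_iU(x)\big).$$
Its operator norm is bounded independently of $d$, since $|\partial_iU|\le|x_i|+|v|$. The three norms defining $K$ are $O(\sqrt d)$. Theorem 2.5 gives the bias $O(\sqrt d\,h)$.

b). *Non-differentiable diffusion matrix.* Let $b(x)=-x$ and let $\theta$ be merely Lipschitz. The invariant law is a product of densities proportional to $\theta(z)^{-1}\exp(-\int_0^zs\,\theta(s)^{-1}\mathrm ds)$. Each factor is a bounded perturbation of a Gaussian, so the LSI is dimension-free. Theorem 2.5 gives the bias $O(\sqrt d\,h\log^2(1/h))$.

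## 5. Conclusion and Future Work

The mixing time $\tilde O(\sqrt d\,\epsilon^{-1})$ holds for the Euler scheme of every uniformly elliptic Lipschitz SDE whose invariant law satisfies an LSI. We have not determined whether a logarithmic factor is necessary when $a$ is only Lipschitz. Proposition 2.7 uses a rotating drift, so it does not show that the power of $\rho$ in Corollary 2.8 is optimal among gradient drifts. Superlinear drifts and degenerate noise are not covered.

## A. Proof of Proposition 2.4

We use Lemma 3.1, whose proof does not depend on this appendix.

Let $\bar x$ be the mean of $\pi$. By (4), $\pi(|x-\bar x|^2)\le\rho d/2$. Invariance gives $\pi(b)=0$, so $\pi(|b|^2)\le\pi(|b-b(\bar x)|^2)\le\rho d/2$. Invariance also gives
$$\lambda d\le\pi(\operatorname{tr}a)=-\pi(\langle b,x-\bar x\rangle)\le\rho d/2.$$

*Proof of (5).* Fix a scalar $f\in C_b^\infty$. Let $u_t=P_t^\varepsilon f$, where $P^\varepsilon$ is the semigroup of the regularized coefficients. Put
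$$q_t=e^{4\lambda t/\rho},\qquad \Gamma(t)=q_t^{-1}\log\pi(e^{q_tu_t}),\qquad \pi_t\propto e^{q_tu_t}\pi.$$
Then $\Gamma'=q_t'q_t^{-2}H(\pi_t)+\pi_t(\mathcal L^\varepsilon u_t)$.

The LSI gives $H(\pi_t)\le\frac\rho4q_t^2\pi_t(|\nabla u_t|^2)$. The identity $\pi(\mathcal Le^{q_tu_t})=0$ gives $\pi_t(\mathcal Lu_t)\le-\lambda q_t\pi_t(|\nabla u_t|^2)$. These two contributions cancel, so by (8),
$$\Gamma'(t)\le\pi_t\big((\mathcal L^\varepsilon-\mathcal L)u_t\big)\le C_f\,\pi\big(|b^\varepsilon-b|+t^{-1/2}|a^\varepsilon-a|\big),$$
with $C_f$ independent of $\varepsilon$. Integrating and letting $\varepsilon\to0$ yields $q_t^{-1}\log\pi(e^{q_tP_tf})\le\log\pi(e^f)$.

Now use the variational formula $H(\mu)=\sup_f\{\mu(f)-\log\pi(e^f)\}$. It shows that $\mu(P_tf)\le q_t^{-1}H(\mu)+\log\pi(e^f)$. Taking the supremum over $f$ gives (5).

*Proof of (6).* First take regular coefficients and $\inf f>0$. Let $z_s=y+(s/t)(x-y)$ and $A_s^2=P_s|\nabla\log P_{t-s}f|^2(z_s)$. By (8),
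$$\frac{\mathrm d}{\mathrm ds}P_s(\log P_{t-s}f)(z_s)\le-\lambda A_s^2+CA_s\frac{|x-y|}t\le C\frac{|x-y|^2}{t^2}.$$
Integration and the variational formula give $\mathrm{KL}(\delta_xP_t\,\|\,\delta_yP_t)\le C|x-y|^2/t$. By lower semicontinuity, this extends to Lipschitz coefficients.

Let $(\xi,\xi')$ be an optimal coupling of $\mu$ and $\mu'$, and draw $Z\sim\delta_\xi P_t$. By the chain rule and convexity, the relative entropy of $(\xi',Z)$ with respect to $\pi(\mathrm dy)P_t(y,\mathrm dz)$ is at most $H(\mu')+C\,\mathbb E|\xi-\xi'|^2/t$. Projecting onto the second coordinate proves (6). $\square$

## B. Proofs of Lemmas in Section 3

We use the following singular Gronwall inequality. Let $m\ge0$ be bounded on $(0,T]$ with $T\le2$, and let $\vartheta\in\{0,\frac12\}$. Then
$$m(t)\le\alpha t^{-\vartheta}+C\int_0^t\frac{m(s)}{\sqrt{t-s}}\,\mathrm ds\ \ \text{for all }t\quad\Longrightarrow\quad m(t)\le C'\alpha t^{-\vartheta}.\tag{16}$$
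To see this, substitute the hypothesis into itself once and apply the usual Gronwall inequality.

We also use that the derivative of a $1$-Lipschitz map on $\mathbb R^d$ has operator norm at most $1$ and Frobenius norm at most $\sqrt d$.

### Proof of Lemma 3.1

By summing over components, we may take $f$ scalar. For regular coefficients, $P_tf\in C_b^\infty$ with bounds locally uniform in $t$, and $\partial_tP_tf=\mathcal LP_tf$.

The Jacobian $J_t$ of the flow of (1) satisfies $\mathbb E|J_tw|^2\le C|w|^2$ for every vector $w$, by Itô's formula and the Lipschitz bounds on $b$ and $\sigma$. Since $\langle\nabla P_tf,w\rangle=\mathbb E\langle\nabla f(X_t),J_tw\rangle$, we get
$$|\nabla P_tf|^2\le CP_t|\nabla f|^2.\tag{17}$$
The usual semigroup interpolation (Bakry et al., 2014) and (17) then give
$$P_tf^2\ge2\int_0^tP_s|\sigma\nabla P_{t-s}f|^2\,\mathrm ds\ge ct\,|\nabla P_tf|^2.\tag{18}$$

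Differentiating the Kolmogorov equation yields $\partial_t\nabla P_tf=\mathcal L\nabla P_tf+F_t$, where
$$(F_t)_k=\langle\partial_kb,\nabla P_tf\rangle+\langle\partial_ka,\nabla^2P_tf\rangle.$$
Testing against a unit vector shows that $|F_t|\le|\nabla P_tf|+|\nabla^2P_tf|$. Duhamel's formula gives $\nabla P_tf=P_t\nabla f+\int_0^tP_rF_{t-r}\,\mathrm dr$. Its gradient is the identity in (9).

Fix $T$ and $y$. Put $N^2=P_T|\nabla f|^2(y)$ and $m(t)^2=P_{T-t}|\nabla^2P_tf|^2(y)$. Apply (18) to each term of the identity in (9), and take norms in $L^2(\delta_yP_{T-t})$. By Minkowski's inequality and (17),
$$m(t)\le Ct^{-1/2}N+C\int_0^t(t-s)^{-1/2}\big(N+m(s)\big)\,\mathrm ds.$$
By (16), $m(T)\le CT^{-1/2}N$. This says that $T|\nabla^2P_Tf|^2\le CP_T|\nabla f|^2$, and the bound on $F_s$ follows.

Finally, apply this last estimate at time $t/2$ to $P_{t/2}f$, and use (18). This gives $t^2|\nabla^2P_tf|^2\le CP_tf^2$ and completes (8). $\square$

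### Proof of Lemma 3.2

We have $|b(y)|\le|b(x)|+|y-x|$ and $|\sigma|^2\le d$. So (10) follows from the Itô isometry and Gronwall's inequality.

For $v<r$, the Malliavin derivative of the scheme is $D_vY_r=\sqrt2J_{v,r}\sigma(Y_{\underline v})$. Here $J_{v,r}=\partial Y_r/\partial Y_{\underline v+h}$ if $\underline v+h<r$, and $J_{v,r}=I$ otherwise. For $v>r$, the Malliavin derivative is zero.

The vector $J_{v,r}w$ solves the linearized Euler scheme. The drift and diffusion coefficients of that scheme have norm at most $C$ times the norm of its state at the last grid point. Hence
$$\mathbb E_v|(J_{v,r}-I)w|^2\le C(r-v)|w|^2.$$
By Cauchy–Schwarz, every square-integrable random vector $V$ therefore satisfies
$$|\mathbb E_v[(J_{v,r}-I)^TV]|^2\le C(r-v)\,\mathbb E_v|V|^2,\qquad |\mathbb E_v[J_{v,r}^TV]|^2\le C\,\mathbb E_v|V|^2.\tag{19}$$

For a Malliavin differentiable functional $\Xi$ of the path up to time $t$, the Clark–Ocone formula (Nualart, 2006) gives
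$$\|\Xi-\mathbb E_{t-s}\Xi\|^2=\int_{t-s}^t\|\mathbb E_vD_v\Xi\|^2\,\mathrm dv.$$
Applied to each component of $G(Y_r,Y_{r'})$, together with (19), it proves (11).

For scalar $g$, put $Z_v=\mathbb E_v[J_{v,t}^T\nabla g(Y_t)]$. The same formula gives $2\lambda\int_{t-s}^t\|Z_v\|^2\mathrm dv\le\|g(Y_t)\|^2$. For $v\in(t-s,t)$, Jensen's inequality and (19) give
$$\|\mathbb E_{t-s}\nabla g(Y_t)\|\le\|\mathbb E_v\nabla g(Y_t)\|\le\|Z_v\|+C\sqrt s\,\|\nabla g(Y_t)\|.$$
Square, average over $v$, and sum over components to obtain (12). $\square$

### Proof of Lemma 3.3

Let $\nu_t=\operatorname{Law}(Y_t)P_{T-t}$. This weakly continuous curve joins $\delta_xP_T$ to $\operatorname{Law}(Y_T)$. By Itô's formula,
$$\frac{\mathrm d}{\mathrm dt}\nu_t(\varphi)=-B_t(b,\nabla P_{T-t}\varphi)-B_t(a,\nabla^2P_{T-t}\varphi).$$
So for $\varphi\in C_c^\infty((0,T)\times\mathbb R^d)$, the hypothesis and Cauchy–Schwarz give
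$$\Big|\int_0^T\nu_t(\partial_t\varphi)\,\mathrm dt\Big|\le\Big(\int_0^Tm\Big)^{1/2}\Big(\int_0^Tm(t)\,\nu_t(|\nabla\varphi|^2)\,\mathrm dt\Big)^{1/2}.$$
By the Riesz theorem, there is a Borel field $w$ with $\int_0^T m\,\nu_t(|w|^2)\,\mathrm dt\le\int_0^T m$ such that $v=mw$ solves $\partial_t\nu_t+\operatorname{div}(v\nu_t)=0$.

A weakly continuous solution of this equation satisfies $\mathcal W_2(\nu_0,\nu_T)\le\int_0^T\nu_t(|v|^2)^{1/2}\mathrm dt$ (Ambrosio et al., 2008, Theorem 8.3.1). By Cauchy–Schwarz, the right side is at most $\int_0^Tm$. $\square$

### Proof of Lemma 3.4

Let $t\in(t_k,t_{k+1})$ and $\Delta=\psi(Y_t)-\psi(Y_{t_k})$. Put $v_0=t$. For $i\ge1$ with $2^{i-1}\le k$, put $v_i=t_k-2^{i-1}h$. We claim that
$$\|\mathbb E_{v_i}\Delta\|\le CR\big(h(2^ih)^{-1/2}+e(t)\big).\tag{20}$$

For $i=0$, this follows from (10). For $i\ge1$, the time $v_i$ is on the grid. Write $y=Y_{v_i}$, $r=2^{i-1}h$ and $r'=t-v_i\le t$. The Markov property and the definition of $e$ give
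$$|\mathbb E_{v_i}\Delta|\le|P_{r'}\psi(y)-P_r\psi(y)|+2e(t)R(y).$$
For a unit vector $w$, the scalar function $f=\langle w,\psi\rangle$ is $1$-Lipschitz. By (8) and $|a|\le\sqrt d$,
$$|\partial_uP_uf(y)|=|\mathcal LP_uf(y)|\le C|b(y)|+C\sqrt{d/u}\le CR(y)u^{-1/2}.$$
Since $r'-r\le h$, it follows that $|P_{r'}\psi(y)-P_r\psi(y)|\le ChR(y)r^{-1/2}$. Together with (10), this proves (20).

Let $n\ge0$ be the least integer with $2^nh>s$. Then $n\le C\Lambda$, the times $v_0,\dots,v_n$ are defined, and $n=0$ if $s<h$. Write $\Xi=g(Y_t)$. By the tower property,
$$B_t(\psi,g)=\sum_{i<n}\mathbb E\big\langle\mathbb E_{v_i}\Delta,\ \mathbb E_{v_i}\Xi-\mathbb E_{v_{i+1}}\Xi\big\rangle+\mathbb E\big\langle\mathbb E_{v_n}\Delta,\mathbb E_{v_n}\Xi\big\rangle.$$
By (11), $\|\mathbb E_{v_i}\Xi-\mathbb E_{v_{i+1}}\Xi\|\le C(2^ih)^{1/2}\|\nabla g\|_t$. Insert this and (20). Then (13) follows from $\sum_{i<n}(2^ih)^{1/2}\le C\sqrt s$ and $2^nh\ge s\vee h$. $\square$

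### Proof of Lemma 3.5

For a density $p$, let $S(p)=\int p\log p$ and $N(p)=(2\pi e)^{-1}e^{-2S(p)/d}$. We use three classical facts (Dembo et al., 1991). Let $p'$ be the convolution of $p$ with a centered Gaussian of covariance $sI$, and let $I(p')$ be its Fisher information.

1. $S(p')+\frac s2I(p')\le S(p)$. This follows from de Bruijn's identity and the monotonicity of Fisher information along the heat flow.
2. $N(p')\ge N(p)+s$. This is the entropy power inequality.
3. $N(p)\le d^{-1}\int|y-x|^2p(y)\,\mathrm dy$, since Gaussians maximize entropy.

Fix $k\ge1$ and write $Y=Y_{t_k}$. Let $A=a-\frac\lambda2I$ and $\varsigma=A(Y)^{1/2}$. With an independent standard Gaussian $\xi$, set
$$Z_v=Y+vb(Y)+\sqrt{2v}\,\varsigma\xi,\qquad 0<v\le h,$$
and let $q_v$ be its density. Then $p_{k+1}$ is the convolution of $q_h$ with a Gaussian of covariance $\lambda hI$.

The coefficients are regular, so $q_v$ has upper and lower Gaussian bounds uniformly in $v$, and $q_v\to p_k$ pointwise as $v\to0$. For $v>0$, its derivatives have Gaussian decay. Thus $S(q_v)\to S(p_k)$, and the following differentiation is justified.

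Put $\eta=-\varsigma^{-1}\xi/\sqrt{2v}$. Differentiating the Gaussian mixture gives
$$\nabla\log q_v=\mathbb E[\eta\mid Z_v=\cdot\,],\qquad \partial_vq_v=\operatorname{div}\big(q_v\,\mathbb E[A(Y)\eta-b(Y)\mid Z_v=\cdot\,]\big).$$
Write $V=\nabla\log q_v(Z_v)$. Since $A\succeq\frac\lambda2I$, Young's inequality yields
$$\begin{aligned}\frac{\mathrm d}{\mathrm dv}S(q_v)&=-\mathbb E\langle V,A(Z_v)V\rangle+\mathbb E\big\langle V,(a(Z_v)-a(Y))\eta+b(Y)\big\rangle\\&\le C\big\|(a(Z_v)-a(Y))\eta+b(Y)\big\|^2.\end{aligned}$$

We have $(a(Z_v)-a(Y))\eta=-\Omega\xi$, where $\Omega=(a(Z_v)-a(Y))\varsigma^{-1}/\sqrt{2v}$. Direct computation gives
$$\operatorname{div}_\xi\Omega=(\operatorname{div}a)(Z_v),\qquad |\nabla_\xi\Omega|\le C\sqrt d,\qquad \|\Omega\|\le CR.$$
Gaussian integration by parts, applied to each row, shows that
$$\|\Omega\xi-\operatorname{div}_\xi\Omega\|^2\le\|\Omega\|^2+\|\nabla_\xi\Omega\|^2.$$
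Since $|\operatorname{div}a|\le K\sqrt d$, we conclude that $S(q_h)\le S(p_k)+ChM^2$.

Facts 1 and 2 now give
$$S(p_{k+1})+\tfrac{\lambda h}2I_{k+1}\le S(p_k)+ChM^2,\qquad N(p_{k+1})\ge e^{-ChM^2/d}N(p_k)+\lambda h.\tag{21}$$
The density $p_1$ is Gaussian, with $N(p_1)\ge2\lambda h$ and $hI_1\le Cd$. Induction in (21), Fact 3 and (10) show that
$$\lambda t_ke^{-CM^2/d}\le N(p_k)\le Ct_kM^2/d.$$

As $M^2\ge d$, this implies $S(p_j)-S(p_{j'})\le CM^2$ whenever $j\le j'\le2j$ and $t_{j'}\le2$. Summing the first inequality in (21) gives $\sum_{j<k\le j'}hI_k\le CM^2$. By Cauchy–Schwarz,
$$\sum_{j<k\le j'}h\sqrt{I_k}\le CM\sqrt{jh}.$$
Sum over $j=1,2,4,\dots$ and add the term $k=1$. $\square$

### Proof of Lemma 3.6

Let $\psi\in\{a,b\}$, and write $a_0=a(Y_{\underline t})$ and $b_0=b(Y_{\underline t})$. On $[\underline t,t]$, the martingale $r\mapsto\mathbb E_rg(Y_t)$ has integrand $\sqrt2\,\mathbb E_r[\nabla g(Y_t)]\sigma(Y_{\underline t})$. Itô's product rule gives
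$$B_t(\psi,g)=\int_{\underline t}^t(\alpha_r+\beta_r+2\gamma_r)\,\mathrm dr,\tag{22}$$
where
$$\alpha_r=\mathbb E\langle b_0\cdot\nabla\psi(Y_r),g(Y_t)\rangle,\qquad \beta_r=\mathbb E\langle a_0:\nabla^2\psi(Y_r),g(Y_t)\rangle,$$
$$\gamma_r=\mathbb E\langle\nabla\psi(Y_r)a_0,\nabla g(Y_t)\rangle.$$
Since $\psi$ is $1$-Lipschitz, $|\alpha_r|\le CR\|g\|_t$ and $|\gamma_r|\le\sqrt d\,\|\nabla g\|_t$.

*Proof of (14).* Take $\psi=b$. Write $Y_{t_k}=z$, $Y_r=z+\eta_1$ and $Y_t=z+\eta_1+\eta_2$. Given $z$, the increments $\eta_i$ are independent with laws $N(s_ib(z),2s_ia(z))$, where $s_1=r-t_k$ and $s_2=t-r$.

Let $\Sigma$ be the $z$-gradient of the logarithm of the joint density of $(z,\eta_1,\eta_2)$. Conditional scores have mean zero. So the formula for the Fisher information of a Gaussian family gives
$$\mathbb E|\Sigma|^2=I_k+\sum_{i=1}^2\sum_{l=1}^d\mathbb E\Big[\frac{s_i}2|\sigma^{-1}\partial_lb|^2+\frac12|\sigma^{-1}(\partial_la)\sigma^{-1}|^2\Big]\le I_k+Cd.$$

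Consider the vector field
$$\Phi_j=\sum_ia_{ij}(z)\big\langle\partial_ib(z+\eta_1),\,g(z+\eta_1+\eta_2)\big\rangle.$$
It satisfies $|\Phi|\le|g(Y_t)|$. Integration by parts in $z$ yields
$$\beta_r+\gamma_r+\mathbb E\big\langle(\operatorname{div}a)(Y_{t_k})\cdot\nabla b(Y_r),g(Y_t)\big\rangle=\mathbb E\operatorname{div}_z\Phi=-\mathbb E\langle\Phi,\Sigma\rangle.$$
Hence $|\beta_r+\gamma_r|\le C(M+\sqrt{I_k})\|g\|_t$, and (22) proves (14).

*Proof of (15).* Take $\psi=a$. By the definition of $K$, $|\beta_r|\le K\sqrt d\,\|g\|_t$.

The tensor $\Theta=\nabla a(Y_r)a(Y_{\underline t})$ satisfies $|\Theta|\le\sqrt d$. Its derivative in $Y_r$ has norm at most $|\nabla^2a|\le K\sqrt d$. Its derivative in $Y_{\underline t}$ has norm at most $|\nabla a|\le\sqrt d$, because $\nabla a(Y_r)$ has operator norm at most $1$. Thus (11) gives $\|\Theta-\mathbb E_{t-s}\Theta\|\le CM\sqrt s$. Now write
$$\gamma_r=\mathbb E\langle\Theta-\mathbb E_{t-s}\Theta,\nabla g(Y_t)\rangle+\mathbb E\langle\Theta,\mathbb E_{t-s}\nabla g(Y_t)\rangle,$$
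and apply (12) to the last term. Since $s\le2$, substitution into (22) proves (15). $\square$

## C. Proof of Theorem 3.7

By Section 3.1, we may assume that the coefficients are regular. Fix $T\le2$, a scalar $\varphi\in C_c^\infty$ and a non-grid time $t<T$. Put
$$\tau=T-t,\qquad N^2=\mathbb E\,P_\tau|\nabla\varphi|^2(Y_t).$$
By (8), the function $g=\nabla P_\tau\varphi$ satisfies
$$\|g\|_t\le CN,\qquad \|\nabla g\|_t\le C\tau^{-1/2}N.\tag{23}$$
For a vector field $F$, put $N_{F,r}^2=\mathbb E\,P_r|F|^2(Y_t)$. Again by (8), the function $g=\nabla P_rF$ satisfies
$$\|g\|_t\le Cr^{-1/2}N_{F,r},\qquad \|\nabla g\|_t\le Cr^{-1}N_{F,r}.\tag{24}$$

Suppose that a weight $w_t(r)$ satisfies, for all $F$ and $0<r\le\tau$,
$$|B_t(a,\nabla P_rF)|\le w_t(r)N_{F,r}.\tag{25}$$
In the representation (9) of $\nabla^2P_\tau\varphi$, we have $N_{\nabla\varphi,\tau}=N$ and $N_{F_{\tau-r},r}\le C(\tau-r)^{-1/2}N$. Therefore
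$$|B_t(a,\nabla^2P_\tau\varphi)|\le CN\Big[w_t(\tau)+\int_0^\tau\frac{w_t(r)}{\sqrt{\tau-r}}\,\mathrm dr\Big].\tag{26}$$

**The bound with $\Lambda^2$.** Apply (13) with $s=r\wedge t$ and use (24). This proves (25) with
$$w_t(r)=CR\,r^{-1/2}\Big[\frac{h\Lambda}{\sqrt{r\vee h}}+\frac h{\sqrt t}+e(t)\Big].$$
For the drift, (13) with $s=t$ and (23) give $|B_t(b,\nabla P_\tau\varphi)|\le Cw_t(\tau)N$.

We have
$$\int_0^2r^{-1/2}(r\vee h)^{-1/2}\,\mathrm dr\le C\Lambda,\qquad \int_0^\tau r^{-1/2}(\tau-r)^{-1/2}\,\mathrm dr\le4.$$
So Lemma 3.3, (26) and Fubini's theorem yield
$$\frac{\mathcal W_2(\operatorname{Law}(Y_T),\delta_xP_T)}{R(x)}\le Ch\Lambda^2+C\int_0^T\frac{e(t)}{\sqrt{T-t}}\,\mathrm dt.$$
The right side does not depend on $x$. It is nondecreasing in $T$, because $e$ is. It therefore bounds $e(T)$, and (16) gives $e(2)\le Ch\Lambda^2$.

**The bound with $1+K$.** Assume $K<\infty$. Apply (15) with $s=t\wedge\sqrt r$ and use (24). This proves (25) with
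$$w_t(r)=ChM\big(r^{-3/4}+(rt)^{-1/2}\big).$$
The right side of (26) is then at most $ChMN\big(\tau^{-3/4}+(\tau t)^{-1/2}\big)$.

For the drift, (14) and (23) give
$$|B_t(b,\nabla P_\tau\varphi)|\le Ch\big(\sqrt{I_k}+M\tau^{-1/2}\big)N\qquad\text{for }t\in(t_k,t_{k+1}),\ k\ge1.$$
For $t<h$, (10) and (23) give the bound $C\sqrt hRN\le ChMt^{-1/2}N$.

By Lemma 3.5, the coefficients of $N$ in these three bounds have integral at most $ChM$ over $t\in(0,T)$. Lemma 3.3 gives
$$\mathcal W_2(\operatorname{Law}(Y_T),\delta_xP_T)\le C(1+K)hR.$$
The smaller of the two bounds proves the theorem. $\square$

## D. Proof of Theorem 2.5

With $L=1$, the step size condition reads $\ell h\le c/\rho$. Since $\rho\ge2\lambda$, it implies $h\le1/2$ once $c\le\lambda$.

The function $R$ is $1$-Lipschitz, and $\pi(R^2)^{1/2}\le R_\pi$. So Theorem 3.7 and the convexity of $\mathcal W_2^2$ give
$$\mathcal W_2(\mu\bar P_n,\mu P_{nh})\le C\ell h\big(R_\pi+\mathcal W_2(\mu,\pi)\big)\qquad\text{for }nh\le2.\tag{27}$$

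Let $n_1=\lceil1/h\rceil$ and $T=n_1h\in[1,2]$. Define
$$\nu_j=\nu\bar P_{jn_1},\qquad \omega_j=\mathcal W_2(\nu_j,\pi),\qquad \varepsilon_j=\mathcal W_2(\nu_{j+1},\nu_jP_T).$$
Apply (6) over the first half of a window, with $\mu=\nu_{j+1}$ and $\mu'=\nu_jP_T$. Then apply (5) over the second half. For a constant $C_0\ge1$, this gives
$$H(\nu_{j+1}P_T)\le e^{-2\lambda/\rho}E_j,\qquad\text{where }E_j:=H(\nu_jP_T)+C_0\varepsilon_j^2.$$

By (4),
$$\omega_{j+1}^2\le2\varepsilon_j^2+2\rho H(\nu_jP_T)\le C\rho E_j.\tag{28}$$
Since $2\lambda/\rho\le1$, we have $e^{-2\lambda/\rho}\le1-\lambda/\rho$. Bounding $\varepsilon_{j+1}$ by (27) and (28), we obtain
$$E_{j+1}\le\Big(1-\frac\lambda\rho+C\rho\ell^2h^2\Big)E_j+C\ell^2h^2R_\pi^2\le\Big(1-\frac\lambda{2\rho}\Big)E_j+C\ell^2h^2R_\pi^2,$$
provided that $c$ is small enough.

By (6) with $\mu'=\pi$ and by (27), $E_0\le C\omega_0^2+C\ell^2h^2R_\pi^2$. Iterating and using (28) gives
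$$\omega_j\le C\sqrt\rho\,e^{-\lambda j/(4\rho)}\omega_0+C\rho R_\pi\ell h\qquad\text{for all }j\ge0.$$

Finally, let $jn_1\le n<(j+1)n_1$. Synchronous coupling gives $\mathcal W_2(\nu_jP_t,\pi)\le C\omega_j$ for $t\le2$. With (27), this yields
$$\mathcal W_2(\nu\bar P_n,\pi)\le C\omega_j+C\ell hR_\pi.$$
Since $j\ge nh/2-1$, this is (7) for $L=1$. Undoing the scaling of Section 3.1 gives the general case. $\square$

## E. Proofs of the Remaining Main Results

*Proof of Proposition 2.6.* Put
$$\delta=c\min\big\{(\rho L^2)^{-1},\ \epsilon(\rho LR_\pi)^{-1}\big\},\qquad h=\frac{c'\delta}{\log^2(1/(L\delta))}.$$
For $c$ and $c'$ small enough, $\ell h\le\delta$. So Theorem 2.5 applies, and the first term of (7) is at most $\epsilon/2$. The second term is at most $\epsilon/2$ as soon as
$$n\ge\frac{8\rho}{\lambda h}\log\Big(2+\frac{2C\sqrt{\rho L}\,\mathcal W_2(\nu,\pi)}\epsilon\Big).\qquad\square$$

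*Proof of Proposition 2.7.* Put $\alpha=2/\rho\le L$, and let $J$ be an orthogonal antisymmetric matrix. Take
$$b(x)=-\alpha x+\sqrt{L^2-\alpha^2}\,Jx.$$
This drift is $L$-Lipschitz. The invariant law is $\pi=N(0,\alpha^{-1}I)$, whose LSI constant is $\rho$, and $R_\pi\le2L\sqrt{d/\alpha}$.

The map $x\mapsto x+hb(x)$ is an orthogonal map multiplied by $(1-2\alpha h+L^2h^2)^{1/2}$. Let $\vartheta=\rho L^2h/4$. If $\vartheta\ge1$, the second moment of $\bar Y_n$ tends to infinity. If $\vartheta<1$, the law of $\bar Y_n$ converges in $\mathcal W_2$ to $N\big(0,\alpha^{-1}(1-\vartheta)^{-1}I\big)$. The distance from this limit to $\pi$ is
$$\sqrt{d/\alpha}\,\big((1-\vartheta)^{-1/2}-1\big)\ge\frac\vartheta2\sqrt{d/\alpha}\ge\frac1{16}\rho LR_\pi h.\qquad\square$$

*Proof of Corollary 2.8.* Here $\lambda=1$ and $K=0$, so $\ell=1$. Integration by parts gives $\pi(|\nabla U|^2)=\pi(\Delta U)\le Ld$. Hence $R_\pi\le2\sqrt{Ld}$, and Theorem 2.5 gives the claim. $\square$
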